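# Counting the Leaders: a Short Proof of Infinite Exploration for Multiple Web Adverts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Edwards & Leslie (2020) that multiple action Thompson sampling, with approximate updating for a latent user state, displays every advert infinitely often. The proof fixes one user state and follows the advert with the largest sampled weight in that state. It consists of one counting bound and one application of Markov's inequality. No law of large numbers, posterior concentration or Borel–Cantelli lemma is needed. The argument also avoids an invalid step in the original proof.

**Keywords:** multi-armed bandits, contextual bandits, Thompson sampling, infinite exploration

## 1 Introduction

We consider the method of Edwards & Leslie (2020) for choosing a set of adverts, or *arms*, for each visitor to a website. A visitor's interests are described by a hidden *state*, and the method holds a Beta belief about the click probability of each arm in each state. It chooses arms using samples from these beliefs and shares the resulting feedback between the states. Their main theorem says that no arm is ever abandoned, provided that the visitor's state is sometimes known with certainty.

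To see what must be ruled out, suppose that an advert stops being displayed. Its beliefs are then frozen, so its samples keep a fixed chance of exceeding any given level below one. It can stay out of use only if its rivals' samples approach one. Exact Bayesian updating would prevent this, but the updating here is approximate and is not known to be consistent.

The original proof sets out to bound the samples of every persistently displayed arm, in every state, at all large times. It is enough to bound the *largest* sample, in *one* state, at *most* times. With this weaker aim we:

- Prove the full theorem using only first moments.
- Dispense with the original lemma on the limiting behaviour of the beliefs, whose proof has a gap.
- Obtain a stronger conclusion at no extra cost, namely that every arm accumulates unbounded feedback in every state.

Section 2 reviews earlier arguments. Sections 3 and 4 specify the model and the updating, Section 5 states the theorem, and Section 6 discusses its scope. The whole proof is in Appendices A and B.

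## 2 Related Work

The usual route to infinite exploration divides the arms into those played finitely and infinitely often. It shows that beliefs about the second group concentrate, then applies the extended Borel–Cantelli lemma to force a play from the first group. May et al. (2012) take this route for contextual bandits, as do Morikawa et al. (2026, Proposition C.3) for stratified estimation. Approximate beliefs call for care, since Phan et al. (2019) show that small inference errors can make Thompson sampling ignore an arm entirely.

The only earlier proof of the present theorem that we know of is that of Edwards & Leslie (2020, Appendices B and C), which also takes this route. Their Lemma B.1 uses the strong law of large numbers and a variance calculation to keep samples away from one. It rests on their inequality (10), which asserts that an arm's expected failure count in each state is at least a fixed fraction of its number of displays. This overlooks the dependence of the display times on the contexts, and Section 6 gives an example in which the inequality fails.

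Our argument borrows two ideas from the regret analysis of ordinary Thompson sampling. Agrawal & Goyal (2012) separate *saturated* arms, which have been played many times, from unsaturated arms, whose plays can simply be counted. Agrawal & Goyal (2013, Lemma 1) charge the times at which rival samples are low to the plays of a designated arm, as part of a three-way split like ours. Both papers use Chernoff bounds to show that saturated arms are estimated accurately, which is not available here. We instead measure saturation by failures alone and set the threshold proportional to the horizon. The accuracy of the beliefs then plays no part.

## 3 Problem Formulation

The model and algorithms in Sections 3 to 5 are those of Edwards & Leslie (2020).

### 3.1 Users and Arms

The set $\mathcal A$ contains $k$ arms and there are $n$ states. Arm $a$ has a fixed unknown weight $w_{a,x}\in(0,1)$ in state $x$, and we write $w^*=\max_{a,x}w_{a,x}<1$. The user at time $t=1,2,\ldots$ has an observed probability vector $\mathbf q_t$, the *context*, and a hidden state drawn from $\mathbf q_t$. This user is shown an ordered set $A_t$ of $m$ arms.

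Successive users are independent but need not be identically distributed. Edwards & Leslie (2020) express this independence informally in their Section 3.1, where past users carry no information about future ones, and rely on it in their proof.

### 3.2 Click Models

The user inspects the arms in order and stops at the first click, if any. In the probabilistic click model (PCM) and the threshold click model (TCM), a user in state $x$ clicks on some member of $A$ with probability

$$r_{\rm PCM}(x,A,\mathbf w)=1-\prod_{a\in A}(1-w_{a,x}),\qquad r_{\rm TCM}(x,A,\mathbf w)=\max_{a\in A}w_{a,x}.$$

We allow either of these, or any model with $r_{\rm TCM}\le r\le r_{\rm PCM}$. In each case,

$$r(x,\{a\},\mathbf w)=w_{a,x}\qquad\text{and}\qquad 1-r(x,A_t,\mathbf w)\ge(1-w^*)^m. \tag{1}$$

### 3.3 Set Selection

Given proxy weights $\tilde{\mathbf w}$, the sequential algorithm (SEQ) fills the $m$ slots one at a time. At each stage it adds the unused arm that gives the largest value of $\sum_x q_{t,x}\,r(x,A,\tilde{\mathbf w})$ for the enlarged set $A$. By (1), the first slot goes to an arm maximising $\sum_x q_{t,x}\tilde w_{a,x}$.

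## 4 Inference

Let $I_t$ be the full history before user $t$ arrives. The belief about $w_{a,x}$ at this point is $Beta(\alpha_{a,t,x},\beta_{a,t,x})$, with mean $\mu_{a,t,x}$. The prior parameters, at $t=1$, are arbitrary positive numbers.

Let $A_t'$ be the set of arms that user $t$ inspects without clicking, so that $A'_t=A_t$ when there is no click. The response is attributed to the states through the probability vector

$$\tilde q_{t,x}\;\propto\;q_{t,x}\,\mu_{c,t,x}\prod_{a\in A_t'}(1-\mu_{a,t,x}), \tag{2}$$

where $c$ is the clicked arm and the factor $\mu_{c,t,x}$ is omitted if there is no click. For each $x$, the *deterministic updating scheme* adds $\tilde q_{t,x}$ to the $\alpha$ parameter of the clicked arm and to the $\beta$ parameter of each arm in $A'_t$. Parameters therefore never decrease, rise by at most one per step, and change only when their arm is displayed.

## 5 Exploring the Weights

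At time $t$, *multiple action Thompson sampling* draws

$$\tilde w_{a,t,x}\sim Beta(\alpha_{a,t,x},\beta_{a,t,x})\qquad\text{for all } a \text{ and } x.$$

Given $I_t$, these draws are independent of one another and of the current user. The array of draws $\tilde{\mathbf w}_t$ is passed to SEQ, which returns $A_t$. Write $\tau_{a,T}=\{t\le T:a\in A_t\}$.

**Theorem 5.1** (Edwards & Leslie 2020)**.** *Suppose that $q^*=\inf_{t,x}\Pr(q_{t,x}=1)>0$. Under any click model of Section 3.2, multiple action Thompson sampling with SEQ and deterministic updating satisfies*

$$\Pr\big(|\tau_{a,T}|\to\infty\text{ as }T\to\infty\big)=1\qquad\text{for every }a\in\mathcal A.$$

*Proof.* Given in Appendix B. □

The idea is to fix a state and call the arm with the largest sample in that state the *leader*. The leader always has a fixed chance of recording a failure, so at most times up to $T$ its $\beta$ parameter must already be of order $T$. No $\alpha$ parameter grows faster than this, so the leading sample is usually bounded away from one. An abandoned arm would beat such a sample with fixed probability.

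## 6 Discussion

The proof gives more than the theorem states. It shows that $\beta_{a,t,x}\to\infty$ almost surely for every arm and state, so the variance of every belief tends to zero. For infinite exploration alone, the condition on the contexts is needed for only one state. Since only the first slot is examined, the other slots could be filled by any rule. We do not show that the beliefs converge to the true weights, and we give no regret bound.

Following the leader matters because a fixed arm need not collect failures in every state in proportion to its displays. Take $k=n=2$, $m=1$, uniform priors, and weights $\mathbf w_1=(2/3,1/3)$ and $\mathbf w_2=(1/3,2/3)$. Let $\mathbf q_t$ be $(1,0)$ or $(0,1)$ with equal probability. Each state then runs its own copy of ordinary two-armed Thompson sampling, which plays the worse arm $O(\log T)$ times in expectation up to time $T$ (Agrawal & Goyal 2012, Theorem 1). Hence $\mathbb E[\beta_{1,T,2}]=O(\log T)$, whereas $\mathbb E|\tau_{1,T}|=T/2$ by symmetry. This contradicts inequality (10) of Edwards & Leslie (2020). Their theorem is nevertheless correct, as the appendices show.

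## A Lemma A.1

The following notation is used in both appendices. Fix a state $x$ and omit it from the subscripts of $\alpha$, $\beta$ and $\tilde w$. The leader $\ell_t=\operatorname{argmax}_a\tilde w_{a,t}$ is defined at every time, whatever the context, and is almost surely unique. Put $\eta=q^*(1-w^*)^m>0$.

**Lemma A.1.** *For every arm $a$ and positive integer $L$,*

$$\sum_{t=1}^\infty\Pr(\ell_t=a,\ \beta_{a,t}\le L)\le\frac L\eta .$$

*Proof.* Condition on $I_t$ and $\tilde{\mathbf w}_t$, which determine $\ell_t$ and $\beta_{a,t}$ and are independent of user $t$. By (1), with conditional probability at least $\eta$ we have $q_{t,x}=1$ and no click. In that case SEQ places $\ell_t$ in the first slot and (2) gives $\tilde q_{t,x}=1$, so the leader's $\beta$ parameter rises by exactly one.

Therefore $\eta$ times the sum is at most the expected number of times at which $\beta_{a,t}$ rises by one from a value in $(0,L]$. Since $\beta_{a,t}$ never decreases, there are at most $L$ such times. □

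## B Proof of Theorem 5.1

We work with the odds $R_{a,t}=\tilde w_{a,t}/(1-\tilde w_{a,t})$, which are largest for the leader. The odds of a $Beta(\alpha,\beta)$ variable are distributed as a ratio of independent standard Gamma variables with shapes $\alpha$ and $\beta$. They are therefore stochastically increasing in $\alpha$ and decreasing in $\beta$, have unbounded support, and have mean $\alpha/(\beta-1)$ when $\beta>1$.

Fix an arm $b$ and a positive integer $B$, and let $E$ be the event that $\beta_{b,t}\le B$ for all $t$. If $b$ is displayed only finitely often then $\beta_{b,t}$ is bounded. Taking a countable union over $B$, it suffices to show that $\Pr(E)=0$.

Let $K,L,T\ge2$ be integers and let $t\le T$. Either all the odds at time $t$ are at most $K$, or the leader has $\beta\le L$, or the leader has $\beta>L$ and odds above $K$. Hence

$$\begin{aligned}
\Pr(E)\le{}&\Pr\big(\beta_{b,t}\le B,\ R_{a,t}\le K\text{ for all }a\ne b\big)\\
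&+\sum_{a}\Pr(\ell_t=a,\ \beta_{a,t}\le L)+\sum_{a}\Pr(\beta_{a,t}>L,\ R_{a,t}>K).
\end{aligned} \tag{3}$$

*First term.* Let $p>0$ be the probability that the odds of a $Beta(\alpha_{b,1},B)$ variable exceed $K$. Condition on $I_t$ and the samples of the arms other than $b$. On the event in the first term, $\alpha_{b,t}\ge\alpha_{b,1}$ and $\beta_{b,t}\le B$. So with conditional probability at least $p$ we have $R_{b,t}>K$, which makes $b$ the leader. The term is thus at most $p^{-1}\Pr(\ell_t=b,\ \beta_{b,t}\le B)$, and by Lemma A.1 its sum over $t$ is at most $B/(p\eta)$.

*Second term.* By Lemma A.1 its sum over $t$ is at most $kL/\eta$.

*Third term.* We have $\alpha_{a,t}\le\bar\alpha+T$, where $\bar\alpha=\max_a\alpha_{a,1}$. So $\mathbb E[R_{a,t}\mid I_t]\le(\bar\alpha+T)/(L-1)$ whenever $\beta_{a,t}>L$. By Markov's inequality the term is at most $k(\bar\alpha+T)/(K(L-1))$.

Averaging (3) over $t=1,\ldots,T$ gives

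$$\Pr(E)\le\frac{B}{p\eta T}+\frac{kL}{\eta T}+\frac{k(\bar\alpha+T)}{K(L-1)}.$$

For an integer $j\ge2$, take $K=j^2$ and $T=jL$, and let $L\to\infty$. Since $p$ does not depend on $L$,

$$\Pr(E)\le\frac{k}{\eta j}+\frac kj .$$

Letting $j\to\infty$ gives $\Pr(E)=0$. □

## References

Agrawal, S. & Goyal, N. (2012), Analysis of Thompson sampling for the multi-armed bandit problem, *in* 'Proceedings of the 25th Annual Conference on Learning Theory', pp. 39.1–39.26. arXiv:1111.1797.

Agrawal, S. & Goyal, N. (2013), Further optimal regret bounds for Thompson sampling, *in* 'Proceedings of the 16th International Conference on Artificial Intelligence and Statistics'. arXiv:1209.3353.

Edwards, J. A. & Leslie, D. S. (2020), 'Selecting multiple web adverts: a contextual multi-armed bandit with state uncertainty', *Journal of the Operational Research Society* **71**(1), 100–116.

May, B. C., Korda, N., Lee, A. & Leslie, D. S. (2012), 'Optimistic Bayesian sampling in contextual-bandit problems', *Journal of Machine Learning Research* **13**, 2069–2106.

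Morikawa, K., Pervin, M. M. & Kim, J. K. (2026), 'TS-Neyman: posterior sampling for adaptive stratified estimation', arXiv:2606.08418.

Phan, M., Abbasi-Yadkori, Y. & Domke, J. (2019), Thompson sampling with approximate inference, *in* 'Advances in Neural Information Processing Systems'. arXiv:1908.04970.
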